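# Counting Answers to Conjunctive Queries of Any Arity: A Quasi-Polynomial Trichotomy under Subexponential Circuit Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Greco, Mengel and Scarcello used #-hypertree width to classify the parameterized complexity of counting answers to conjunctive queries of bounded arity. Their reductions are exponential in the arity and in the number of free variables. We give reductions that take at most quasi-polynomial time, given polynomial advice, for every constant-free query of large width. The query may have any arity, self-joins and existential variables.

Assume that, for some $\varepsilon>0$, 3-SAT with $m$ clauses needs circuits of size $2^{m^\varepsilon}$. We show that a class of queries then admits counting in quasi-polynomial time exactly when its #-hypertree width is polylogarithmic. Under the analogous assumption for #3-SAT and circuits with SAT gates, a second width determines when quasi-polynomial time suffices with an NP oracle. When the two widths grow polynomially, the problem is NP-hard and #P-hard, respectively, under non-uniform polynomial-time reductions. The parameterized lower bounds for bounded arity follow as a special case.

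## 1. Introduction

### 1.1. Counting Answers

Given a conjunctive query $Q$ and a database $D$, we want the number $|Q(D)|$ of assignments to the free variables that extend to a solution. We write $\#\mathrm{CQ}[\mathbf C]$ for this problem with $Q$ restricted to a class $\mathbf C$. Throughout, queries contain no constants, and databases are given as lists of facts.

Chen, Greco, Mengel and Scarcello [CGMS23, Theorem 1.6] classified this problem for computable classes of bounded arity. Their classification uses the *frontiers* of the core of the query. These are the sets of free variables adjacent to a connected group of existential variables. The *#-hypertree width* $\#\mathrm{hw}(Q)$ is the least width of a generalized hypertree decomposition that also covers all frontiers. We call the same measure for decompositions of the free variables alone the *frontier width* $\mathrm{frw}(Q)$. There are three cases:

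- If $\#\mathrm{hw}$ is bounded, the problem is tractable.
- If only $\mathrm{frw}$ is bounded, it is equivalent to the parameterized clique problem.
- Otherwise, it is at least as hard as parameterized clique counting.

This theorem needs a bound on the arity. Moreover, its reductions are exponential in the query, so they give no NP-hardness or #P-hardness, however fast the width grows.

**Example 1.1.** For $m\ge3$, let $Q_m$ have the variables $x_{ij}$, with $i,j\in[m]$, and the atoms
$$R(x_{i1},\dots,x_{im})\quad(i\in[m]),\qquad R(x_{1j},\dots,x_{mj})\quad(j\in[m]).$$
If $R$ is a dictionary, the solutions are the fillings of a square crossword. Declare a set $X$ of cells to be free. All atoms use the same symbol, so a reduction must somehow tell the variables apart. The method of [CGMS23, Section 5.3] does this by a sum over all $2^{|X|}$ subsets of $X$. It also clones elements, which enlarges the database by a factor exponential in $m$. ◁

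### 1.2. Contributions

#### Hardness of a single query

Our main technical result applies to each query separately.

**Theorem 1.2.** *There are a constant $\gamma$ and an oracle algorithm with the following property. Let $Q$ be a query of size $n$ and arity $r$, let $k\ge2$, and let $(w,c)$ be one of the pairs*
$$\text{(a)}\ \ w=(k\log n)^\gamma,\ \ c=\frac{\log n}{\log k};\qquad\qquad\text{(b)}\ \ w=k^\gamma,\ \ c=r.$$
*The algorithm receives $Q$, $k$, a graph $\Gamma$ with $d$ vertices, and advice of length $n^{O(1)}$ that is computable from $Q$ and $k$. It has an oracle for $D\mapsto|Q(D)|$.*

1. *If $\#\mathrm{hw}(Q)\ge w$, it decides in time $(nd)^{O(c)}$ whether $\Gamma$ has a $k$-clique.*
2. *If $\mathrm{frw}(Q)\ge w$, it counts the $k$-cliques of $\Gamma$ in time $(nd)^{O(c)}$.*

*For pair (b), the advice can be replaced by zero-error randomization.*

Pair (b) gives both lower bounds of [CGMS23, Theorem 1.6]. Given $k$, search the class for a query of width at least $k^\gamma$, compute the advice, and run the algorithm. Pair (a) does not involve the arity.

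#### A trichotomy for all arities

Without an arity bound, $\#\mathrm{hw}$ does not characterize polynomial time. There are tractable classes with bounded fractional edge cover number and unbounded hypertree width [GM14]. We show that $\#\mathrm{hw}$ does characterize quasi-polynomial time, that is, time $2^{(\log N)^{O(1)}}$ on inputs of size $N$, under the first of the following hypotheses.

- **(H1)** For some $\varepsilon>0$ and all large $m$, every circuit deciding satisfiability of 3-CNF formulas with $m$ clauses has size at least $2^{m^\varepsilon}$.
- **(H2)** The same holds for circuits that count satisfying assignments, even if they may use SAT gates.

Recent preprints refute the Exponential Time Hypothesis; see [Gas26]. The running time obtained there is $2^{O(m/\sqrt{\log m})}$, which is compatible with both hypotheses.

A width is *polylogarithmic* on $\mathbf C$ if, for some constant $b$, it is at most $(\log n)^b$ on every query of size $n$ in $\mathbf C$.

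**Theorem 1.3.** *Let $\mathbf C$ be any class of queries, with no assumption on arity or computability.*

1. *If $\#\mathrm{hw}$ is polylogarithmic on $\mathbf C$, then $\#\mathrm{CQ}[\mathbf C]$ is solvable in quasi-polynomial time.*
2. *If $\mathrm{frw}$ is polylogarithmic but $\#\mathrm{hw}$ is not, then it is solvable in quasi-polynomial time with an NP oracle. Under (H1), it is not solvable in quasi-polynomial time without the oracle.*
3. *Otherwise, under (H1) it is not solvable in quasi-polynomial time, and under (H2) it is not solvable in quasi-polynomial time even with an NP oracle.*

#### Classical hardness

A width *grows polynomially* on $\mathbf C$ if, for every $w\ge2$, the class contains a query of width at least $w$ and size $w^{O(1)}$.

**Corollary 1.4.** *If $\#\mathrm{hw}$ grows polynomially on $\mathbf C$, then $\#\mathrm{CQ}[\mathbf C]$ is NP-hard. If $\mathrm{frw}$ does, it is #P-hard. Both statements hold under polynomial-time Turing reductions with polynomial advice. If the arity is bounded and the witnessing queries can be constructed in time $w^{O(1)}$, they hold under zero-error randomized polynomial-time Turing reductions.*

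**Example 1.5.** The only endomorphisms of $Q_m$ are the identity and the transposition, so $Q_m$ is a core for every $X$. Deleting fewer than $m/2$ rows and columns in total leaves a connected set containing more than half of the cells. Hence $\#\mathrm{hw}(Q_m)\ge m/2$. If $X$ is the first row, then $\mathrm{frw}(Q_m)=1$, and we are in case 2 of Theorem 1.3. If $X$ is the diagonal, then $X$ is a frontier, $\mathrm{frw}(Q_m)=m$, and we are in case 3. ◁

### 1.3. Related Work

The bounded-arity trichotomy [CM15, CGMS23] builds on work of Grohe [Gro07], Dalmau and Jonsson [DJ04], and Durand and Mengel [DM15]. It was extended to existential positive queries in [CM16], and its third case was refined in [DRW19]. These classifications use parameterized reductions.

For unbounded arity, Marx [Mar13] studied fixed-parameter tractability of the decision problem through submodular width, with a lower bound based on the Exponential Time Hypothesis. Lanzinger [Lan26] treats decision and quantifier-free counting for sparse-incidence and bounded-independence patterns. We do not address fixed-parameter tractability for unbounded arity.

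The closest work is by Curticapean [Cur24], who proved #P-hardness for counting graph homomorphisms from patterns of polynomially large treewidth. This concerns queries of arity two without existential variables. We take two ideas from that paper: subtracting two parity-twisted instances in the style of [CFI92], and then filtering by cardinality. Hardness from polynomially large treewidth appears earlier in [CSH08].

Our setting raises two further difficulties. First, large atoms rule out cloning all elements, so we glue copies of the entire database instead. Second, existential variables create disjunctions of constraints, whose contributions could cancel the count we want. We prove that a suitable weighting prevents this cancellation.

Our structural lemma follows the flow-based embeddings of [LR99, Mar13], and its rounding step uses an idea of Korchemna et al. [KLS+24]. Encoding a union inside one large frontier goes back to [PS13, DM15].

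### 1.4. Organization

Section 2 fixes notation. Section 3 finds one of three configurations in every query of large width. Section 4 simulates constraints using an oracle for a single query. Section 5 proves the results stated above, and Section 6 lists open questions.

## 2. Preliminaries

**Queries and Databases.** A query $Q$ is a nonempty finite set of atoms of positive arity, together with a set $X$ of its variables, called *free*. The other variables are *existential*. We also view $Q$ as a relational structure, and hence as a database. An *answer* on $D$ is a map on $X$ that extends to a homomorphism $Q\to D$. The size $n$ of $Q$ bounds its number of atoms, its number of variables and its arity. We assume $n\ge4$, and $\log$ has base 2.

**Cores.** A query is a *core* if every endomorphism that fixes $X$ pointwise is an automorphism. Every query has an equivalent subquery that is a core, unique up to isomorphism [CM77]. This is the colored core of [CGMS23] without its color atoms. The following fact is standard.

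**Lemma 2.1.** *Let $Q$ be a core, and let $h:Q\to D$ and $\pi:D\to Q$ be homomorphisms with $\pi(h(X))=X$. Then there is a homomorphism $h':Q\to D$ with $\pi\circ h'=\mathrm{id}$ and $h'(X)=h(X)$.*

*Proof.* The map $g=\pi\circ h$ permutes $X$, so some power of $g$ fixes $X$ pointwise. That power is an automorphism, and therefore so is $g$. Take $h'=h\circ g^{-1}$. □

**Hypergraphs.** In our hypergraphs every vertex lies in a hyperedge. Paths and connectivity refer to the primal graph, and a path may be a single vertex. A chordless path has at most two vertices in any hyperedge.

Let $\rho(U)$ be the least number of hyperedges covering a vertex set $U$. In a hypergraph with at most $n$ vertices, $\rho(U)$ is at most $1+\ln n\le2\log n$ times its fractional relaxation [Lov75]. The *generalized hypertree width* $\mathrm{ghw}$ is the minimum, over tree decompositions, of the largest value of $\rho$ on a bag.

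**Blocks and Frontiers.** Link two atoms if they share an existential variable. The connected classes of atoms are the *blocks*. In particular, an atom with only free variables is a block by itself. The *frontier* $\mathrm{Fr}(\beta)$ of a block $\beta$ is its set of free variables. We use three hypergraphs:

- $\mathcal H$ has one hyperedge for each atom;
- $\mathcal H_\exists$ is obtained from $\mathcal H$ by deleting the free variables from all hyperedges;
- the *frontier hypergraph* $\mathcal F$ has vertex set $X$ and the frontiers as hyperedges.

**Definition 2.2.** Let $Q$ be a core.

- $\#\mathrm{hw}(Q)$ is the least $w$ such that $\mathcal H$ has a tree decomposition in which every frontier lies in a bag and every bag is covered by $w$ atoms.
- $\mathrm{frw}(Q)$ is the least $w$ such that $\mathcal F$ has a tree decomposition in which every bag is covered by $w$ atoms.
- $\mathrm{exw}(Q)=\mathrm{ghw}(\mathcal H_\exists)$.

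The widths of an arbitrary query are those of its core.

For bounded arity, $\mathrm{frw}$ is bounded exactly when the treewidth of $\mathcal F$ is. This is the criterion of [CM15]. It is also how the width of $\mathcal F$ must be read in [CGMS23], since a frontier can be large even when all atoms are binary.

**Lemma 2.3.** $\max(\mathrm{frw}(Q),\mathrm{exw}(Q))\le\#\mathrm{hw}(Q)\le\mathrm{frw}(Q)+\mathrm{exw}(Q)$.

*Proof.* For the first inequality, restrict all bags to the free or to the existential variables. For the second, start with an optimal decomposition of $\mathcal F$. For each block $\beta$, take an optimal decomposition of its existential variables, add $\mathrm{Fr}(\beta)$ to all its bags, and attach it to a bag containing $\mathrm{Fr}(\beta)$. □

**Cliques.** The input graph $\Gamma$ has vertex set $[d]$. For $L\subseteq[k]$, a map $a:L\to[d]$ is *good* if, for all $i<j$ in $L$, the vertices $a(i)$ and $a(j)$ are adjacent and $a(i)<a(j)$. Good maps on $[k]$ correspond bijectively to $k$-cliques.

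## 3. Structural Analysis

### 3.1. Routing in Hypergraphs of Large Width

**Lemma 3.1.** *There is a constant $C$ with the following property. Let $0<p\le1$, and let $H$ have at most $n$ vertices and at most $n$ hyperedges, with $\mathrm{ghw}(H)\ge Cp^{-2}\log^4n$. Then there are a nonempty vertex set $U$ and, for all $u,v\in U$, a distribution on chordless $u$–$v$ paths such that, for independent uniform $u,v\in U$, each hyperedge meets the random path with probability at most $p$.*

*Proof.* Suppose no such $U$ exists. We prove the following statement.

> (∗) Every nonempty connected set $U$ has a subset $Z$ with $\rho(Z)=O(p^{-1}\log^3n)$ such that each component of $U\setminus Z$ has at most $(1-p/8)|U|$ vertices.

Given (∗), apply it recursively, starting from the components of $H$. The recursion has depth $O(p^{-1}\log n)$. Let the bag of a node be the union of the sets $Z$ chosen at that node and its ancestors. Each hyperedge is a clique, so its vertices are removed along a single branch. We obtain a tree decomposition showing $\mathrm{ghw}(H)=O(p^{-2}\log^4n)$, a contradiction for large $C$.

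To prove (∗), assume $|U|>8$, since otherwise $Z=U$ works.

*Lengths.* Consider the game in which one player picks a chordless path inside $U$ for every ordered pair, and the other picks a hyperedge meeting $U$. The payoff is the fraction of paths that meet the hyperedge. By assumption its value exceeds $p$. The minimax theorem gives a distribution $s$ on hyperedges that achieves more than $p$ against every choice of paths.

Put $\lambda(v)=\sum_{e\ni v}s(e)$. Let $\mathrm{dist}(u,v)$ be the least $\lambda$-weight of a $u$–$v$ path in $U$, including its ends. This function is symmetric and satisfies the triangle inequality. Shortest paths can be taken chordless, so $\mathbb E\min(1,\mathrm{dist}(u,v))>p$. Consequently,
$$\Pr[\mathrm{dist}(u,v)>p/2]>p/2.\tag{1}$$

*Two distant sets.* Let $g=p/(8\log n)$. We find $T,T'\subseteq U$, each of size at least $p|U|/8$, with $\mathrm{dist}(T,T')\ge g$.

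Suppose first that some set $T$ of at least $|U|/8$ vertices has diameter at most $p/4$. Let $T'=\{v\in U:\mathrm{dist}(T,v)\ge p/8\}$. Any two vertices outside $T'$ have distance less than $p/2$. By (1), $|T'|>p|U|/4$.

Otherwise, form clusters as follows. Pick a remaining vertex $u$ and put $A_0=\{u\}$. Obtain $A_{i+1}$ from $A_i$ by adding all remaining vertices at distance less than $g$ from $A_i$. At the first $i$ with $|A_{i+1}|\le2|A_i|$, make $A_i$ a cluster and remove $A_{i+1}$. Repeat until no vertex remains.

The clusters contain at least half of $U$ and have pairwise distance at least $g$. We always stop with $i\le\log n$, so every cluster is a singleton or has diameter at most $2g\log n=p/4$. Each cluster therefore has fewer than $|U|/8$ vertices. Let $T$ be a union of clusters of size between $|U|/8$ and $|U|/4$, and let $T'$ be the union of the other clusters.

*The separator.* Put $f(v)=\mathrm{dist}(T,v)$. For $0<\tau<g$, define
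$$Z_\tau=\{v\in U: f(v)-\lambda(v)\le\tau\le f(v)\}.$$
No edge joins $\{v:f(v)<\tau\}$ to $\{v:f(v)-\lambda(v)>\tau\}$. The first set avoids $T'$ and the second avoids $T$. Hence the components of $U\setminus Z_\tau$ are small enough.

For a hyperedge $e$ meeting $U$, let $f(e)=\min_{v\in e\cap U}f(v)$. Every $v\in e\cap U$ satisfies $f(v)-\lambda(v)\le f(e)\le f(v)$. If also $v\in Z_\tau$, then $|\tau-f(e)|\le\lambda(v)$. Thus, whenever $\tau$ differs from all $f(e)$, the weights $s(e)/|\tau-f(e)|$ form a fractional cover of $Z_\tau$.

Let $\eta=g/(4n)$. The set of $\tau\in(0,g)$ at distance at least $\eta$ from all $f(e)$ has measure at least $g/2$. Over this set, each function $1/|\tau-f(e)|$ has integral at most
$$2\int_\eta^{\eta+g}\frac{dt}{t}=2\ln(1+4n).$$
For some $\tau$, the fractional cover therefore has weight at most $4\ln(1+4n)/g=O(p^{-1}\log^2n)$. Passing to an integral cover proves (∗). □

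### 3.2. Webs

**Definition 3.2.** A *$k$-web* consists of vertices $t_{ij}=t_{ji}$ for $i,j\in[k]$, called *terminals*, and paths $P_{ij}$ from $t_{ij}$ to $t_{i,j+1}$ for $i\in[k]$ and $j<k$. The terminals need not be distinct. The *load* of a vertex is the number of paths containing it, and the load of a set is the sum of the loads of its vertices.

We write $B_i=\bigcup_jP_{ij}$ and $L(v)=\{i:v\in B_i\}$. Each $B_i$ is connected, and $t_{ij}\in B_i\cap B_j$.

**Lemma 3.3.** *Let $k\ge2$.*

1. *Let $H$ have at most $n$ vertices and at most $n$ hyperedges, with $\mathrm{ghw}(H)\ge Ck^6\log^4n$. Then $H$ has a $k$-web of chordless paths in which every hyperedge has load at most $14\log n/\log k$.*
2. *A graph with a $k\times k$ grid minor has a $k$-web in which every vertex has load at most $4$. For $i\le j$, any vertex of the branch set $(i,j)$ can be prescribed as $t_{ij}$.*

*Proof.* In a web, each index $\{i,j\}$ labels an end of at most four paths.

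(1) Apply Lemma 3.1 with $p=k^{-3}$. Choose the terminals independently and uniformly from $U$. Then choose the paths independently from the distributions for their ends.

Let $t=\lfloor\log n/\log k\rfloor+1$. Paths that pairwise share no terminal index are mutually independent. A given hyperedge meets $t$ such paths with probability at most $(k^2p)^t=k^{-t}<1/n$. So there is an outcome in which no hyperedge does.

Each path shares a terminal index with at most six others. In this outcome, a hyperedge therefore meets at most $7(t-1)$ paths, each in at most two vertices.

(2) Consecutive terminals lie in adjacent branch sets. Join them inside the union of these two sets. □

**Theorem 3.4** (Chekuri and Chuzhoy [CC16]). *There is a constant $\gamma_0$ such that, for $k\ge2$, every graph of treewidth at least $k^{\gamma_0}$ has a $k\times k$ grid minor. A randomized polynomial-time algorithm finds its branch sets with probability at least $1/2$.*

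### 3.3. Three Configurations

Let $J$ be the bipartite graph that joins each block to the variables in its frontier.

**Definition 3.5.** For a core $Q$, we consider three configurations of *order* $k$ and *congestion* $c$.

- An *existential web* is a $k$-web in $\mathcal H_\exists$ in which every hyperedge has load at most $c$.
- A *star* is a set of $k$ variables in one frontier, at most $c$ of which occur in any one atom.
- A *frontier web* is a $k$-web in $J$ whose terminals are free variables, subject to the following load condition. Let $W$ be the union of its paths, and let the *scope* of a block of $W$ be its set of neighbors in $W$. Every scope, and the set of free variables of every atom, has load at most $c$.

**Lemma 3.6.** *For a sufficiently large constant $\gamma$, let $(w,c)$ be as in Theorem 1.2, and let $Q$ be a core of size at most $n$.*

1. *If $\mathrm{exw}(Q)\ge w/2$, then $Q$ has an existential web of order $k$ and congestion $O(c)$.*
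2. *If $\mathrm{frw}(Q)\ge w/2$, then $Q$ has a star or a frontier web of order $k$ and congestion $O(c)$.*

*For pair (b), the configuration can be found in randomized polynomial time.*

*Proof.* *Pair (a).* The first statement is Lemma 3.3(1) applied to $\mathcal H_\exists$.

For the second, suppose first that covering some frontier takes at least $2k^3\log n$ atoms. Its fractional cover number is then at least $k^3$. By linear programming duality, some distribution on this frontier gives every atom probability at most $k^{-3}$.

Draw $k$ variables independently from this distribution, and let $t=\lfloor\log n/\log k\rfloor+1$. Some two draws coincide with probability at most $\binom k2k^{-3}\le1/4$. Some atom contains $t$ of the draws with probability at most $nk^{-2t}<1/4$. Hence a star exists.

Otherwise, $\mathrm{frw}(Q)\le2k^3\log n\cdot\mathrm{ghw}(\mathcal F)$, so Lemma 3.3(1) applies to $\mathcal F$. Subdivide each step of each path by a block whose frontier contains both its ends. This gives a web in $J$. Every scope and the free part of every atom lie in a frontier, so they have load $O(c)$.

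*Pair (b).* For the first statement, $\mathcal H_\exists$ has treewidth at least $w/2-1$. Theorem 3.4 and Lemma 3.3(2) give a web of congestion at most $4r$.

For the second, a frontier with at least $k$ variables gives a star of congestion $r$. Suppose all frontiers are smaller. Replacing each block by its frontier turns a tree decomposition of $J$ into one of $\mathcal F$. Thus $\mathrm{frw}(Q)\le k(\mathrm{tw}(J)+1)$, and Theorem 3.4 gives a $2k\times2k$ grid minor in $J$.

Merge its branch sets in $2\times2$ squares. Each merged set contains a free variable, which can serve as a terminal. Lemma 3.3(2) now gives a web in which scopes have load at most $32$ and atoms have load at most $4r$. □

## 4. Simulating Constraints with a Single Query

In this section, algorithms have an oracle for $D\mapsto|Q(D)|$.

### 4.1. Simulating Weights

Given weights $\omega$ on the elements of $D$, the *weight* of an answer $a$ is $\prod_{x\in X}\omega(a(x))$. The *weighted count* is the total weight of all answers.

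**Lemma 4.1.** *For weights in $\{0,\dots,K\}$, where $K\ge1$, the weighted count can be computed in time polynomial in $n$, $\|D\|$ and $K^r$. In particular, weights in $\{0,1\}$ take polynomial time for every arity.*

*Proof.* Replace each element $u$ with $\omega(u)\ge2$ by $\omega(u)$ clones of weight 1. Replace each fact by all facts obtained by choosing a clone at each position. This preserves the weighted count and increases the size by a factor of at most $K^r$. It remains to count the answers whose image lies in the set $Y$ of elements of weight 1.

For $j\ge1$, let $D_j$ consist of $j$ copies of the database glued along $Y$. Classify the answers on $D_j$ by the set of copies that their image meets outside $Y$. The database $D_j$ retracts onto the union of any nonempty set of copies. Hence the number of answers that meet exactly $i$ prescribed copies is a number $N_i$ independent of $j$, and $N_0$ is the number we want. Thus
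$$|Q(D_j)|=\sum_{i=0}^{|X|}N_i\binom ji .$$
Evaluate this polynomial at $j=1,\dots,|X|+1$ and interpolate its value at $0$. □

### 4.2. Simulating Twin Instances

**Definition 4.2.** A *scheme* for a core $Q$ consists of a nonempty set $\mathcal B$ of blocks and a nonempty *scope* $S_\beta\subseteq\mathrm{Fr}(\beta)$ for each $\beta\in\mathcal B$. Let $S$ be the union of the scopes.

An *instance* $I$ of the scheme gives each $x\in S$ a finite domain $D_x$. It gives each $\beta\in\mathcal B$ a set of *boxes* $\prod_{x\in S_\beta}b_x$, with $b_x\subseteq D_x$. An assignment to $S$ *satisfies* $\beta$ if its restriction to $S_\beta$ lies in one of these boxes. Let $\#I$ be the number of assignments satisfying all of $\mathcal B$.

The *cost* of $I$ is the maximum of the numbers of boxes of the blocks and of the products $\prod_{x\in S\cap e}((n+1)|D_x|+1)$ over the hyperedges $e$ of $\mathcal H$.

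Two instances with the same domains are *twins* if, for every $\beta\in\mathcal B$, some permutations of the domains carry the boxes of the first onto those of the second at all blocks other than $\beta$.

**Lemma 4.3.** *For every core $Q$ and scheme, there is a polynomial $\alpha$ over $\mathbb Q$ in the variables $\omega_x$, $x\in X\setminus S$, of degree at most $|X|$, such that:*

1. *$\alpha(\omega)\ne0$ for some $\omega\in\{0,1\}^{X\setminus S}$;*
2. *given twins $I^+,I^-$ of cost at most $M$ and $\omega\in\{0,\dots,K\}^{X\setminus S}$, where $K\ge1$, the number $\alpha(\omega)(\#I^+-\#I^-)$ can be computed in time polynomial in $n$, $M$ and $K^r$.*

*Proof.* We first associate a database $D(I)$ with an instance $I$. A *label* is a family $b=(b_x)_{x\in S}$ with $b_x\subseteq D_x$. It is *full at $x$* if $b_x=D_x$. A block outside $\mathcal B$ receives one label, which is full everywhere. A block $\beta\in\mathcal B$ receives:

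- each of its boxes, extended to be full outside $S_\beta$;
- for each $x\in S_\beta$, a *dummy label*, which is empty at $x$ and full elsewhere.

With a new symbol $*$, the elements of $D(I)$ and their weights are as follows.

| Element | Range | Weight |
|---|---|---|
| $x$ | $x\in X\setminus S$ | $\omega_x$ |
| $(x,a)$ | $x\in S$, $a\in D_x$ | $1$ |
| $(x,*)$ | $x\in S$ | $0$ |
| $(y,b)$ | $y$ existential, $b$ a label of its block | $0$ |

Take any atom, any label $b$ of its block, and any values $a_x\in b_x\cup\{*\}$ for the variables $x\in S$ in the atom. Substitute $(x,a_x)$ for each such $x$, and $(y,b)$ for each existential $y$. The facts of $D(I)$ are all those obtained in this way. Forgetting second components is a homomorphism $\pi:D(I)\to Q$, which maps each fact to the atom that produced it.

For a family $Y=(Y_x)_{x\in S}$ with $Y_x\subseteq D_x$, consider the answers whose image contains $(x,a)$, for $a\in D_x$, exactly when $a\in Y_x$. Let $N_I(Y)$ be their total weight. It is a polynomial in $\omega$ of degree at most $|X|$, and the weighted count on $D(I)$ is $\sum_YN_I(Y)$. The *trace* of a label $b$ on $Y$ is $(b_x\cap Y_x)_{x\in S}$.

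**Claim 4.4.** *Let $I,I'$ be instances with families $Y,Y'$, and let $\sigma_x:Y_x\to Y'_x$ be bijections. Suppose that, at every block, $\sigma$ maps each trace of $I$ into some trace of $I'$, and $\sigma^{-1}$ maps each trace of $I'$ into some trace of $I$. Then $N_I(Y)=N_{I'}(Y')$.*

*Proof.* Define a map $D(I)\to D(I')$ that fixes $X\setminus S$. Send $(x,a)$ to $(x,\sigma_x(a))$ if $a\in Y_x$, and to $(x,*)$ otherwise. For each label $b$ of a block, choose a label $b'$ whose trace contains the image of the trace of $b$, and send $(y,b)$ to $(y,b')$.

Every label permits $*$, so this map is a homomorphism. There is a similar homomorphism in the other direction. The two are mutually inverse on $X\setminus S$ and on the elements selected by $Y$ and $Y'$. Composition with them gives a weight-preserving bijection between the contributing answers. □

For $j\ge1$, obtain $I[j]$ by replacing each domain $D_x$ by $D_x\times[j]$ and each factor $b_x$ of a box by $b_x\times[j]$. By Claim 4.4, $N_{I[j]}(Y)$ depends only on $I$ and on the numbers $\nu(x,a)$ of copies of $a$ in $Y_x$. Denote it by $N_I(\nu)$. It vanishes if $\sum\nu(x,a)>|X|$. The weighted count on $D(I[j])$ is therefore
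$$P_I(j)=\sum_\nu N_I(\nu)\prod_{x\in S}\prod_{a\in D_x}\binom j{\nu(x,a)},\tag{2}$$
a polynomial in $j$ of degree at most $|X|$.

For $F\subseteq\mathcal B$, let $I_F$ be the instance with singleton domains in which the blocks of $F$ have the full box and the other blocks of $\mathcal B$ have no box. For this instance, $\nu$ is a vector $\mu=(\mu_x)_{x\in S}$. Define
$$\Phi(F)=\sum_{\mu\in\mathbb N_{\ge1}^S}N_{I_F}(\mu)\prod_{x\in S}\frac{(-1)^{\mu_x-1}}{\mu_x},\qquad \alpha_E=\sum_{F\subseteq E}(-1)^{|E\setminus F|}\Phi(F).$$
Put $\alpha=\alpha_{\mathcal B}$. This polynomial depends only on $Q$ and the scheme.

**Claim 4.5.** *For twins $I^+,I^-$, the coefficient of $j^{|S|}$ in $P_{I^+}(j)-P_{I^-}(j)$ is $\alpha(\omega)(\#I^+-\#I^-)$.*

*Proof.* The instances $I^+[j]$ and $I^-[j]$ are twins as well. Order $S$, and consider the families $Y$ whose first empty member is $Y_x$. Choose $\beta$ with $x\in S_\beta$, and let $\sigma$ be the twin permutations for $\beta$.

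At $\beta$, the trace of the dummy label for $x$ is the whole family, in both instances. At every other block, $\sigma$ carries labels onto labels. Claim 4.4 gives $N_{I^+[j]}(Y)=N_{I^-[j]}(\sigma Y)$. Since $\sigma$ permutes the families under consideration, their contributions cancel. Thus, in the difference of the sums (2), we may discard every $\nu$ that vanishes on all values of some variable.

For $i\ge1$, the polynomial $\binom ji$ has constant term $0$ and linear coefficient $(-1)^{i-1}/i$. A remaining $\nu$ can therefore contribute to the coefficient of $j^{|S|}$ only if it is supported on exactly one value $a_x$ for each $x$. Put $\mu_x=\nu(x,a_x)$, and let $F$ be the set of blocks of $\mathcal B$ satisfied by the assignment $a$.

At a block of $F$, some box has the whole family as its trace. At a block $\beta\in\mathcal B\setminus F$, the trace of each box is empty at some variable of $S_\beta$, so it lies in the trace of a dummy label. By Claim 4.4, the quantity $N_I(\nu)$ equals $N_{I_F}(\mu)$. Summing over $\mu$, the assignment $a$ contributes $\Phi(F)=\sum_{E\subseteq F}\alpha_E$.

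The coefficient is thus $\sum_E\alpha_E(s_E^+-s_E^-)$, where $s_E^\pm$ counts the assignments that satisfy all of $E$ in $I^\pm$. If $E$ omits a block, the twin permutations for that block show that $s_E^+=s_E^-$. Only $E=\mathcal B$ remains. □

For $j\le n+1$, the databases $D(I^\pm[j])$ can be built in time polynomial in $n$ and $M$. Lemma 4.1, interpolation and Claim 4.5 now prove statement 2. The next claim proves statement 1. Write $\mathbf 1_Z$ for the indicator vector of $Z$.

**Claim 4.6.** $\sum_{Z\subseteq X\setminus S}(-1)^{|(X\setminus S)\setminus Z|}\,\alpha(\mathbf 1_Z)>0$.

*Proof.* Apply this alternating sum to $N_{I_F}(\mu)$. By inclusion–exclusion, the result counts the answers whose image consists of all of $X\setminus S$ and of $\sum_x\mu_x$ prescribed further elements. An image has at most $|X|$ elements, so the result is zero unless all $\mu_x=1$.

Hence the alternating sum of $\Phi(F)$ is the number of answers on $D(I_F)$ with image
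$$(X\setminus S)\cup\{(x,a_x):x\in S\},$$
where $a_x$ is the only value in $D_x$. It suffices to show that such an answer exists exactly when $F=\mathcal B$.

If $F=\mathcal B$, use the everywhere full label at each block. Conversely, suppose such an answer exists. Lemma 2.1 gives a homomorphism $h'$ with $\pi\circ h'=\mathrm{id}$ and $h'(x)=(x,a_x)$ for $x\in S$. It maps each atom to a fact produced by that atom.

The atoms of a block $\beta\in\mathcal B$ are connected through existential variables, so their images are all produced with one label $b$. Every $x\in S_\beta$ occurs in one of these atoms, and hence $a_x\in b_x$. Thus $b$ is not a dummy label, and $\beta\in F$. □

This completes the proof of Lemma 4.3. □

## 5. The Frontier of Tractability for Arbitrary Arity

### 5.1. The Main Hardness Result

We treat the three configurations in turn. In the next two lemmas, $Q$ is a core with a given configuration of order $k$ and congestion $c\ge1$.

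**Lemma 5.1.** *Given an existential web, one can decide in time $(nd)^{O(c)}$, using the oracle, whether $\Gamma$ has a $k$-clique.*

*Proof.* We adapt the database of [Gro07]. Its elements are the pairs $(v,a)$, where $v$ is a variable and $a$ is a good map on $L(v)$. For each atom with variable set $e$ and each good map $a$ on $\bigcup_{v\in e}L(v)$, include the fact obtained by substituting $(v,a|_{L(v)})$ for each $v$. The resulting database $D$ has at most $nd^c$ facts.

A free variable $x$ has $L(x)=\emptyset$, and we identify it with its only pair. The projection $\pi:D\to Q$ is then a homomorphism fixing $X$. So every answer on $D$ with image in $X$ is also an answer on the database $Q$. Using Lemma 4.1, count the answers with image in $X$ on both databases. We claim that the counts agree exactly when $\Gamma$ has a $k$-clique.

A clique gives a homomorphism $Q\to D$ fixing $X$, so the counts agree. Conversely, if they agree, the identity on $X$ is an answer on $D$. Lemma 2.1 gives a homomorphism of the form $v\mapsto(v,a_v)$. Adjacent variables of $B_i$ agree at $i$, so all variables of $B_i$ give $i$ a common value $a(i)$. Since $a_{t_{ij}}$ is good for all $i,j$, the map $a$ is good on $[k]$. □

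**Lemma 5.2.** *Let $\kappa$ be the number of $k$-cliques of $\Gamma$. A star, or a frontier web with at least one edge, determines a scheme independent of $\Gamma$. For this scheme one can construct twins, with time and cost $(nd)^{O(c)}$, such that*
$$\#I^+-\#I^-=\begin{cases}d^k-\kappa&\text{for a star,}\\ 2^{|E(W)|-|V(W)|+1}\,\kappa&\text{for a frontier web.}\end{cases}$$

*Proof.* For a star $x_1,\dots,x_k\in\mathrm{Fr}(\beta)$, let $\mathcal B=\{\beta\}$, with these variables as its scope. All domains are $[d]$. For each $i<j$ and each map on $\{i,j\}$ that is not good, give $I^+$ the box that fixes $x_i$ and $x_j$ accordingly. Give $I^-$ no box. The twin condition is vacuous, $\#I^+=d^k-\kappa$, and $\#I^-=0$. There are at most $k^2d^2$ boxes, and each atom contains at most $c$ variables of $S$.

For a frontier web, let $\mathcal B$ consist of the blocks of $W$, with their scopes. Let $D_x$ be the set of good maps on $L(x)$. At each block, require that the maps in its scope agree on common arguments. Each $B_i$ is connected and each $t_{ij}$ is a free variable. As in Lemma 5.1, the solutions of this system correspond to the good maps on $[k]$.

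Now add a bit to every edge of the connected graph $W$. A value of $x$ consists of a member of $D_x$ and of bits for the edges at $x$, with even sum. For $\epsilon\in\mathbb Z_2^{\mathcal B}$, let $I^\epsilon$ also require that the bits at each block $\beta$ sum to $\epsilon_\beta$. The boxes are the individual permitted tuples. Fix $\beta_0\in\mathcal B$, and let $I^+=I^0$ and $I^-=I^{\mathbf 1_{\beta_0}}$.

Flipping the bits along a path from $\beta_0$ to $\beta$ permutes every domain. It turns $I^0$ into $I^{\mathbf 1_{\beta_0}+\mathbf 1_\beta}$, which differs from $I^-$ only at $\beta$. So $I^+$ and $I^-$ are twins. Summing all parity equations shows that $\#I^-=0$. The bit assignments allowed by $I^+$ form the cycle space of $W$, which gives the formula.

A variable of load $\ell$ has degree at most $2\ell$ in $W$, so its domain has at most $(4d)^\ell$ values. The load bounds on scopes and atoms give cost at most $(4d(n+2))^c$. □

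*Proof of Theorem 1.2.* An oracle for $Q$ is an oracle for its core. The advice contains the core and a configuration from Lemma 3.6. If $\#\mathrm{hw}(Q)\ge w$, one exists by Lemma 2.3. If $\mathrm{frw}(Q)\ge w$, we take a star or a frontier web.

For an existential web, apply Lemma 5.1. A frontier web without edges is a single vertex of load $k(k-1)=O(c)$, and then exhaustive search counts the cliques within the time bound.

In the remaining cases, use the scheme of Lemma 5.2. The advice also contains a 0/1 vector $\omega$ with $\alpha(\omega)\ne0$, which exists by Lemma 4.3(1). First apply Lemma 4.3(2) to the twins for the complete graph on $k$ vertices. Their difference is known and nonzero, so this gives $\alpha(\omega)$. Then apply it to the twins for $\Gamma$ to obtain $\kappa$. Since $K=1$ and $k\le n$, the total time is $(nd)^{O(c)}$. The advice has polynomial length and can be computed by exhaustive search.

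For pair (b), we find the three parts of the advice as follows.

- *The core.* Delete atoms from the database $Q$ as long as the number of answers with image in $X$ stays the same, testing this by Lemma 4.1. The number stays the same exactly when the identity on $X$ remains an answer. The process therefore ends with a core.
- *The configuration.* Run the randomized procedures of Lemma 3.6 and verify their output. For statement 2, accept only a star or a frontier web.
- *The weights.* Choose each $\omega_x$ independently and uniformly from $\{1,\dots,2n\}$. The polynomial $\alpha$ is nonzero and has degree at most $n$. By the Schwartz–Zippel lemma, $\alpha(\omega)\ne0$ with probability at least $1/2$. Now $K^r=(2n)^r$, which is within the time bound.

Every failure is detected, so the algorithm never returns a wrong result. □

### 5.2. The Trichotomy

The upper bound follows [CGMS23, Section 4]. We include the argument because the width is no longer constant. It uses two known facts, in which $N$ is the input size.

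- **(F1)** The answers to a quantifier-free query with $\mathrm{ghw}\le w$ can be counted in time $N^{O(w)}$. Indeed, a hypertree decomposition of width at most $3w+1$ exists [AGG07], can be found in this time [GLS02], and supports counting [PS13].
- **(F2)** If a structure is homomorphically equivalent to one with $\mathrm{ghw}\le w$, then one can decide in time $N^{O(w)}$ whether it maps homomorphically to a given structure [CD05].

**Lemma 5.3.** *Given $Q$, $D$ and $w\ge1$ with $\#\mathrm{hw}(Q)\le w$, one can compute $|Q(D)|$ in time $N^{O(w^2)}$. With an NP oracle, $\mathrm{frw}(Q)\le w$ suffices.*

*Proof.* Compute the core by deleting atoms one at a time. Each test asks for a homomorphism fixing $X$. It can be answered by the oracle, or by (F2) after marking each free variable with its own unary atom.

For each block, find at most $w$ atoms covering its frontier. Their join, projected to the frontier, gives at most $N^w$ candidate assignments. Keep those that extend to the block, using the oracle or using (F1) and $\mathrm{exw}(Q)\le w$.

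The answers to $Q$ are exactly the solutions of the resulting quantifier-free instance on $\mathcal F$. The free part of every atom lies in a frontier, so $\mathrm{ghw}(\mathcal F)\le w$. Apply (F1). □

For the lower bounds, turn a 3-CNF formula with $m\ge2$ clauses into a graph with at most $7m$ vertices. A vertex is a clause together with a satisfying assignment to its variables. Two vertices are adjacent if their clauses differ and their assignments are consistent. The $m$-cliques correspond bijectively to the satisfying assignments of the formula.

*Proof of Theorem 1.3.* The upper bounds follow from Lemma 5.3.

In cases 2 and 3, $\#\mathrm{hw}$ is not polylogarithmic, by Lemma 2.3. Suppose that $\#\mathrm{CQ}[\mathbf C]$ is solvable in time $2^{O((\log N)^a)}$, with $a\ge1$. Take $\varepsilon$ from (H1) and an integer $b>2a/\varepsilon$. The class contains queries $Q$ of arbitrarily large size $n$ with
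$$\#\mathrm{hw}(Q)\ge(\log n)^{\gamma(b+1)}.$$
Put $m=\lfloor(\log n)^b\rfloor$. Theorem 1.2 applies with pair (a) and $k=m$. It decides satisfiability of formulas with $m$ clauses in time $n^{O(\log n)}$, using the oracle for $Q$.

Answer the oracle calls with the assumed algorithm, and hardwire $Q$ and the advice. For arbitrarily large $m$, this gives circuits of size
$$2^{O((\log n)^{2a})}=2^{O(m^{2a/b})}<2^{m^\varepsilon},$$
contradicting (H1).

In case 3, $\mathrm{frw}$ is not polylogarithmic either. Repeat the argument with the counting statement of Theorem 1.2. An algorithm with an NP oracle then yields circuits with SAT gates that contradict (H2). □

*Proof of Corollary 1.4.* Given $m$, take a query of width at least $m^{2\gamma}$ and size $n=m^{O(1)}$, and include it in the advice. For large $m$ we have $\log n\le m$. So pair (a) applies with $k=m$ and $c=O(1)$, and gives a polynomial-time reduction from 3-SAT or #3-SAT, respectively. For the last statement, construct the query and use the randomized version of pair (b). □

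## 6. Conclusion

Under (H1), #-hypertree width characterizes quasi-polynomial counting for constant-free conjunctive queries of every arity. Under (H2), frontier width does the same in the presence of an NP oracle. Polynomial growth of these widths gives NP-hardness and #P-hardness under non-uniform reductions.

For unbounded arity, our reductions use advice, because we do not know how to find the 0/1 weights of Lemma 4.3 efficiently. Removing the advice is one open question. Others are to find the best exponent $\gamma$ and to extend the trichotomy to unions of conjunctive queries.
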